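# When Line Search Hurts Federated Learning: The Exact Rate of FedSLS under Accurate Function Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Stochastic Line Search (FedSLS) runs a stochastic Armijo search on every client. Geetika, Tyagi and Chatterjee state that it converges linearly when the client objectives are smooth and strongly convex, share a minimizer, and have accurate sampled function values. We determine what these assumptions can give. Let $c$ be the Armijo constant, $Q$ the condition number, and $r$ the ratio between the step-size cap and the smallest accepted step. We find the **exact worst-case rate** of FedSLS to first order in the cap. It changes from contraction to expansion at
$$\frac{1-c}{c}\cdot\frac{(r-1)^2}{4r}\cdot\frac{(Q-1)^2}{4Q}=1 .$$
Below this threshold, FedSLS converges linearly under a cap that does not shrink with the number of local steps. Above it, FedSLS can **diverge exponentially, almost surely and from every non-optimal starting point**, on two quadratic clients in the plane. This happens for arbitrarily small caps and arbitrarily accurate function values, on instances where plain FedAvg converges. The extrapolated method FedExpSLS diverges as well. In particular, the stated guarantees for both methods are false without a further assumption.

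## 1 Introduction

**Federated learning.** We minimize $f=\frac1N\sum_{i=1}^Nf_i$, where client $i$ accesses $f_i$ through sampled losses $f_i(\cdot,\xi)$. In FedAvg (McMahan et al., 2017), the participating clients take $K$ stochastic gradient steps and the server moves along their average displacement. Geetika et al. (2024) choose each client step by the stochastic Armijo search of Vaswani et al. (2019). They call the method FedSLS, and FedExpSLS when the server also extrapolates.

**Accurate function estimates.** The usual convex analysis of this search needs every sampled loss to be convex. Geetika et al. propose a different route. They assume convexity only of the $f_i$, and ask that the sampled *values* in the Armijo test be accurate in expectation. This does guarantee that each local step decreases $f_i$ in expectation. When the clients share a minimizer, their Theorem 3 concludes that the mean squared distance to it contracts by a factor $1-\eta_gK\bar\eta\mu/2$ per round. Here $\eta_g$ is the server step, $\bar\eta$ the cap on client steps, and $\mu$ the strong convexity constant. No bound on heterogeneity is assumed.

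**The bias of the search.** The accepted step $\eta$ and the gradient $g$ come from the same sample, so $\mathbb E[\eta g]$ need not be parallel to $\nabla f_i$. The proof in Geetika et al. removes this dependence using $x\mathbf 1_{\{x\ge0\}}\le x$, which fails for $x<0$. We ask whether the conclusion survives, and what the best possible conclusion is. Our contributions are as follows.

1. **A sharp bound on the bias.** Accurate values confine the sampled gradients, up to a small error, to a ball. We find the largest bias that unbiased gradients in this ball can produce (Lemma 2).
2. **The exact rate.** The worst-case factor per round is $1-2\gamma_*\eta_gK\bar\eta+o(\bar\eta)$, for an explicit constant $\gamma_*$ that may have either sign (Theorems 1 and 2).
3. **Divergence.** When $\gamma_*<0$, one planar instance prevents mean-square convergence under every server learning-rate schedule. We also prove almost sure divergence of FedSLS, and mean-square divergence of FedExpSLS (Theorems 3 and 4).
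4. **The tolerable heterogeneity.** A bound on gradient dissimilarity restores convergence. We give a sufficient bound, and it is sharp for $c\le\frac12$ (Theorem 5).

A toy calculation shows the mechanism. Take $c=\frac12$ and two clients
$$f_\pm(x,y)=\tfrac12(3x^2\pm8xy+9y^2).$$
At $(1,0)$ their gradients are $(3,\pm4)$. Let the sampled gradient be $(-2,\pm4)$ or $(8,\pm4)$ with equal probability. Both choices satisfy $c\|g\|^2=\langle g,\nabla f_\pm\rangle$, so both are borderline for the Armijo test with exact values. After a small perturbation, the first is accepted at $\bar\eta$ and the second at $\bar\eta/8$. Then $\mathbb E[\eta g]\approx\bar\eta(-\frac12,\pm\frac94)$. Each client decreases its own objective, but the expected average of their models is about $(1+\bar\eta/2,0)$, which is farther from the common minimizer.

## 2 Related Work

**Stochastic line search.** Vaswani et al. (2019) proved deterministic rates under interpolation when the sampled losses are convex. For non-convex losses they assume strong growth and restrict the step size, and they also study a search on an independent mini-batch. Galli et al. (2023) treat non-monotone searches, and Zhang et al. (2026) treat momentum. These are single-machine convergence results.

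**Accuracy conditions** come from the probabilistic line searches of Cartis and Scheinberg (2018) and Paquette and Scheinberg (2020). There the trial step is fixed before the gradient is drawn, and the gradient must also be accurate with some probability. Geetika et al. (2024), the closest earlier work, keep only a condition on function values.

**Bias from adaptive steps** is a known phenomenon. Orvieto et al. (2022) showed that stochastic Polyak steps can shift the limit point when interpolation fails. Wang et al. (2021) found a solution bias for adaptive client optimizers. Mukherjee et al. (2023) give convergence guarantees for Polyak steps on clients. In our instances every sample has the same minimizer. The bias leaves that point fixed and makes it unstable.

**Lower bounds.** Glasgow et al. (2022) give lower bounds for constant-step FedAvg, and Novoselov et al. (2026) study minimax complexity under interpolation. Vernimmen and Glineur (2025) analyze gradient descent on a single function with adversarial relative errors. Our oracle is unbiased, and the systematic error is created by the algorithm. We know of no earlier exact rate or divergence result for FedSLS under accurate function estimates.

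**Techniques.** We prescribe gradients by adding small, fast oscillations. This device is borrowed from convex integration and laminates (Nash, 1954; Müller, 1999). The expression $(x-1)^2/4x$ is familiar from the Kantorovich inequality. Studying stability through the log-radius and the angle is classical (Khasminskii, 2012).

## 3 Algorithm and Assumptions

Each $f_i$ is the average of finitely many differentiable losses $f_i(\cdot,\xi)$. The index $\xi$, which may stand for a whole mini-batch, is drawn uniformly and independently at every local step. Fix $c\in(0,1)$ and a cap $\bar\eta>0$.

**Definition 1 (Armijo step).** At a point $w$, client $i$ draws $\xi$, sets $g=\nabla f_i(w,\xi)$, and moves to $w^+=w-\eta g$, where $\eta\in(0,\bar\eta]$ satisfies
$$f_i(w^+,\xi)\le f_i(w,\xi)-c\eta\|g\|^2. \tag{1}$$
The *continuous search* returns the largest such $\eta$. *Backtracking* returns the largest such $\eta$ among $\bar\eta,\beta\bar\eta,\beta^2\bar\eta,\dots$, for a fixed $\beta\in(0,1)$.

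All results hold for both searches. Round $t$ proceeds as follows.

1. The server draws a uniformly random set $\mathcal S_t$ of $S$ clients.
2. Each $i\in\mathcal S_t$ takes $K$ Armijo steps from $w_t$, reaching $w^i_{t,K}$, and returns $\Delta^i_t=w_t-w^i_{t,K}$.
3. The server sets $w_{t+1}=w_t-\eta_{g,t}\Delta_t$, where $\Delta_t=\frac1S\sum_{i\in\mathcal S_t}\Delta_t^i$.

FedSLS uses a constant $\eta_{g,t}=\eta_g>0$. FedExpSLS uses the rule of Jhunjhunwala et al. (2023),
$$\eta_{g,t}=\max\Big\{1,\ \frac{\sum_{i\in\mathcal S_t}\|\Delta_t^i\|^2}{2S(\|\Delta_t\|^2+\epsilon_0)}\Big\},\qquad \epsilon_0>0,$$
clipped to $[1,\eta_{g,\max}]$ as in the theorems of Geetika et al.

**Assumption 1 (Objectives).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and all $f_i$ have the same minimizer. We place it at the origin and write $Q=L/\mu$.

**Assumption 2 (Accurate function estimates).** There is $\kappa_f>0$ with $c':=c-2\kappa_f\bar\eta>0$ such that, at every local step and conditionally on the past,
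$$\max\big\{\mathbb E|f_i(w,\xi)-f_i(w)|,\ \mathbb E|f_i(w^+,\xi)-f_i(w^+)|\big\}\le\kappa_f\,\mathbb E[\eta^2\|g\|^2].$$

These are Assumptions 1, 3, 6 and 7 of Geetika et al. We add one parameter that measures how active the search is.

**Assumption 3 (Step ratio).** Every accepted step lies in $[\bar\eta/r,\bar\eta]$, where $r>1$.

For backtracking we take $r=\beta^{-j}$, so the assumption says that no search backtracks more than $j$ times. Imposing it only strengthens our lower bounds.

## 4 Convergence Results

Put
$$P=\frac{1-c}{c},\qquad \psi(x)=\frac{(x-1)^2}{4x},\qquad \Theta=P\,\psi(r)\,\psi(Q).$$
For $a\in[\mu,L]$, define
$$D(a)=\sqrt{a^2+P(a-\mu)(L-a)},\qquad \gamma(a)=\frac{(r+1)a-(r-1)D(a)}{2r},\qquad \gamma_*=\min_{a\in[\mu,L]}\gamma(a).$$
The maximum of $(a-\mu)(L-a)/a^2$ is $\psi(Q)$, attained at $a=2\mu L/(\mu+L)$. Hence
$$(r+1)^2a^2-(r-1)^2D(a)^2\ \ge\ 4r(1-\Theta)a^2, \tag{2}$$
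with equality at that point. It follows that **$\gamma_*$ has the sign of $1-\Theta$**.

### 4.1 The Bias of One Local Step

**Lemma 1.** Under Assumptions 1–3, every local step satisfies, with $G=\nabla f_i(w)$,
$$\mathbb E[\eta\|g\|^2]\le\frac{\bar\eta\|G\|^2}{c'^2},\qquad \mathbb E\big(c\|g\|^2-\langle g,G\rangle\big)_+\le\varepsilon\|G\|^2,\qquad\text{where }\varepsilon=\frac{2\kappa_f\bar\eta r}{c'^2}.$$

Thus $g$ nearly lies in the ball with diameter $[0,G/c]$. The lemma also gives the strong growth inequality $\mathbb E\|g\|^2\le(1+\varepsilon)\|G\|^2/c$. In particular, accuracy at the minimizer forces every sampled gradient to vanish there.

**Lemma 2.** Let $g$ be a random vector with mean $G$ and $\mathbb E(c\|g\|^2-\langle g,G\rangle)_+\le\varepsilon\|G\|^2$. For a unit vector $v$, set $a=\langle G,v\rangle$ and $b=\|G-av\|$. Then every random $\eta\in[\bar\eta/r,\bar\eta]$ satisfies
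$$\mathbb E[\eta\langle g,v\rangle]\ \ge\ \frac{\bar\eta}{2r}\Big[(r+1)a-(r-1)\Big(1+\frac{2\varepsilon}{1-c}\Big)\sqrt{a^2+Pb^2}\Big].$$

Both lemmas are proved in Appendix A. For $\varepsilon=0$, the two-point law of Appendix B.1 attains equality in Lemma 2.

### 4.2 Convergence of FedSLS

**Theorem 1 (Upper bound).** Let Assumptions 1–3 hold, in any dimension and for any $N$ and $S$.

(a) There are $C,\eta_0>0$, depending only on $c,r,\mu,L,\kappa_f,K,\eta_g$, such that for $\bar\eta\le\eta_0$,
$$\mathbb E\|w_T\|^2\le(1-2\gamma_*\eta_gK\bar\eta+C\bar\eta^2)^T\|w_0\|^2.$$

(b) If $\Theta<1$, then $\gamma_*\ge(1-\Theta)\mu/(r+1)$. If moreover $\eta_g\le1$ and
$$\bar\eta\Big(L+\frac{4(r+1)\kappa_f}{1-c}\Big)\le\frac{c'^2(1-\Theta)}{r+1}, \tag{3}$$
then for every $K$,
$$\mathbb E\|w_T\|^2\le\big(1-\eta_g+\eta_g(1-\gamma_*\bar\eta)^K\big)^T\|w_0\|^2.$$

The proof is in Appendix A. Geetika et al. require $\bar\eta(KL+4\kappa_f)<2c-\eta_g$. Condition (3) does not involve $K$, so below the threshold additional local steps improve the guarantee.

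### 4.3 Lower Bounds for FedSLS

In Theorems 2–4, fix $c\in(0,1)$, $r>1$, $0<\mu<L$, $\kappa_f>0$, $K\ge1$, an even $N$, a number $1\le S\le N$, and any $\tilde\gamma>\gamma_*$.

**Theorem 2 (Lower bound).** For every sufficiently small $\bar\eta$, there are an instance on $\mathbb R^2$ satisfying Assumptions 1–3, with quadratic $f_i$, and a unit vector $w_0$ with the following property. Let $\eta_{g,t}\ge0$ be any function of the history before round $t$ such that $2\tilde\gamma\eta_{g,t}K\bar\eta<1$. Then for every $T$,
$$\mathbb E\bigg[\frac{\|w_T\|^2}{\prod_{t<T}(1-2\tilde\gamma\eta_{g,t}K\bar\eta)}\bigg]\ge1 .$$
In particular, a constant server step gives $\mathbb E\|w_T\|^2\ge(1-2\tilde\gamma\eta_gK\bar\eta)^T$.

If $\Theta>1$, we may take $\tilde\gamma<0$, and the restriction on $\eta_{g,t}$ disappears. Then $\mathbb E\|w_T\|^2\ge\|w_0\|^2$ for every schedule and every $T$. Combining Theorems 1(a) and 2 gives the exact rate.

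**Corollary 1 (Exact rate).** As $\bar\eta\to0$ with the other parameters fixed, FedSLS satisfies
$$\sup\ \limsup_{T\to\infty}\big(\mathbb E\|w_T\|^2\big)^{1/T}=1-2\gamma_*\eta_gK\bar\eta+o(\bar\eta),$$
where the supremum is over instances and starting points satisfying Assumptions 1–3.

The lower bound is not caused by rare trajectories or by a special starting point.

**Theorem 3 (Almost sure lower bound).** Fix also $\eta_g>0$. For all sufficiently small $\bar\eta$, on the instance of Theorem 2 and from every $w_0\ne0$, FedSLS satisfies
$$\liminf_{T\to\infty}\frac1T\log\|w_T\|\ \ge\ -\tilde\gamma\eta_gK\bar\eta\qquad\text{almost surely.}$$
For $\Theta>1$ and $\tilde\gamma<0$, the iterates therefore diverge exponentially with probability one.

The instance is built in Appendix B, and both theorems are proved in Appendix C.

**Remark 1.** The instance satisfies much more than Assumption 2.

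- At every point and for every sample, $|f_i(w,\xi)-f_i(w)|\le\bar\eta^4\|w\|^2$.
- Every sampled loss has a Lipschitz gradient, is minimized at the origin, and satisfies the Polyak–Łojasiewicz inequality.
- Every local step away from the origin strictly decreases the true objective $f_i$.
- FedAvg with constant client step $\bar\eta$ and $\eta_g\le1$ converges linearly in mean square.

### 4.4 Divergence of FedExpSLS

**Theorem 4.** Let $\gamma_*<\tilde\gamma<0$ and fix $\eta_{g,\max}\ge1$. There is $S_0$, independent of $K$ and $N$, with the following property. If $S=1$ or $S\ge S_0$, then for all sufficiently small $\bar\eta$, FedExpSLS on the instance and starting point of Theorem 2 satisfies
$$\mathbb E\|w_T\|^2\ge(1+2|\tilde\gamma|K\bar\eta)^T.$$

The hypotheses of Geetika et al. do not bound $r$, so any condition number above one permits divergence.

**Corollary 2.** For every $c\in(0,1)$, $K\ge1$ and $L>\mu>0$, the following statements of Geetika et al. (2024) have counterexamples: Theorems 2 and 3 for every $\eta_g<2c$; Theorem 4 for sufficiently small $\eta_g$; and Theorems 5 and 6 when $c>\frac12$.

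The proofs are in Appendix C.

### 4.5 Line Search and Bounded Heterogeneity

The dissimilarity condition that line search was meant to replace is, with zero additive term,
$$\frac1N\sum_i\|\nabla f_i(w)\|^2\le B^2\|\nabla f(w)\|^2\qquad\text{for all }w. \tag{4}$$

**Theorem 5.** (a) Suppose Assumptions 1–3 and (4) hold, and $\max\{1,P\}\,\psi(r)(B^2-1)<1$. Then, whatever $Q$ is, FedSLS converges linearly in expectation for all sufficiently small $\bar\eta$.

(b) If $P\,\psi(r)(B^2-1)>1$, then for a suitable $Q$ and all sufficiently small $\bar\eta$, FedSLS diverges almost surely on an instance satisfying Assumptions 1–3 and (4).

The two thresholds coincide for $c\le\frac12$. The proof is in Appendix D.

## 5 Numerical Values of the Threshold

Solving $\Theta=1$ gives the critical condition number
$$Q_*=\big(\sqrt y+\sqrt{1+y}\big)^2,\qquad y=\frac{1}{P\,\psi(r)}.$$
The table evaluates this formula for backtracking with $\beta=\frac12$.

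| Maximum number of halvings | $c=0.1$ | $c=0.5$ | $c=0.9$ |
|---|---|---|---|
| 1 ($r=2$) | 5.37 | 33.97 | 290.0 |
| 2 ($r=4$) | 2.37 | 9 | 65.98 |
| 3 ($r=8$) | 1.70 | 4.38 | 25.47 |

Observing few backtracks is therefore no certificate of stability. For fixed $c$ and large $Q$, the worst-case guarantee requires $r-1=O(Q^{-1/2})$, so the search must return an almost constant step.

## 6 Conclusion and Discussion

Accurate function values make each client descend, but they do not make the clients' average approach the common minimizer. The constant $\gamma_*$ is the best first-order guarantee they support, and its sign is decided by $\Theta$.

The results have limits. The rate is exact to first order in $\bar\eta$ for fixed $\kappa_f$, and it does not decide convergence at $\Theta=1$. The ratio $r$ refers to accepted steps. Our sampled losses are non-convex, and their smoothness constants are much larger than $1/\bar\eta$, so analyses that assume convex samples are unaffected. A matching upper bound for FedExpSLS, and the exact threshold in Theorem 5 for $c>\frac12$, remain open.

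# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Write $h=f_i(\cdot,\xi)-f_i$ and $e=(c\|g\|^2-\langle g,G\rangle)_+$. Convexity gives $f_i(w^+)\ge f_i(w)-\eta\langle g,G\rangle$. Together with (1), this gives $\eta e\le|h(w)|+|h(w^+)|$. By Assumption 2,
$$\mathbb E[\eta e]\le2\kappa_f\bar\eta\,\mathbb E[\eta\|g\|^2]. \tag{5}$$
Since $c\|g\|^2\le\langle g,G\rangle+e$, we obtain
$$c'\,\mathbb E[\eta\|g\|^2]\le\mathbb E[\eta\langle g,G\rangle]\le\|G\|\sqrt{\bar\eta\,\mathbb E[\eta\|g\|^2]}.$$
This is the first claim. The second follows from the first, (5), and $\mathbb Ee\le(r/\bar\eta)\mathbb E[\eta e]$. ∎

### A.2 Proof of Lemma 2

If $G=0$, then $g=0$ almost surely. Otherwise rescale so that $\|G\|=1$. Write $v=aG+bn$, where $n$ is a unit vector orthogonal to $G$ (take $n=0$ if $b=0$). Put $x=\langle g,G\rangle$ and $y=\langle g,n\rangle$, so $\mathbb Ex=1$ and $\mathbb Ey=0$.

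With $e$ as above, set $\tilde x=x+e$ and $\tilde z=1/c-x+e$. Since $c(x^2+y^2)\le x+e$,
$$\tilde x\tilde z=x(1/c-x)+e/c+e^2\ge y^2 .$$
Also $\tilde x+\tilde z>0$, so $\tilde x,\tilde z\ge0$. Consequently
$$(a\tilde x+by)^2\le\tilde x\,(a^2\tilde x+2aby+b^2\tilde z),$$
and both factors on the right are nonnegative. By Cauchy–Schwarz,
$$\mathbb E|a\tilde x+by|\le\sqrt{(1+\varepsilon)\big(a^2(1+\varepsilon)+b^2(P+\varepsilon)\big)}\le\Big(1+\frac{\varepsilon}{1-c}\Big)\sqrt{a^2+Pb^2}.$$
As $\langle g,v\rangle=a\tilde x+by-ae$, it follows that
$$\mathbb E|\langle g,v\rangle|\le\Big(1+\frac{2\varepsilon}{1-c}\Big)\sqrt{a^2+Pb^2}.$$
Finally, $\eta z\ge\frac{\bar\eta}{2r}\big((r+1)z-(r-1)|z|\big)$ for every real $z$. Apply this with $z=\langle g,v\rangle$ and take expectations. ∎

### A.3 Proof of Theorem 1

By Lemma 1, a local step from $w=0$ stays at $0$. Let $w\ne0$, $G=\nabla f_i(w)$, and $a=\langle G,w\rangle/\|w\|^2$. Smoothness and strong convexity give $\langle G-\mu w,Lw-G\rangle\ge0$ (Nesterov, 2004, Theorem 2.1.12). Hence
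$$a\in[\mu,L],\qquad \|G-aw\|^2\le(a-\mu)(L-a)\|w\|^2,\qquad \|G\|^2\le La\|w\|^2 .$$
Expand $\|w-\eta g\|^2$. Bound the cross term by Lemma 2 with $v=w/\|w\|$, and the quadratic term by Lemma 1:
$$\frac{\mathbb E\|w^+\|^2}{\|w\|^2}\le1-2\bar\eta\gamma(a)+\frac{\bar\eta^2}{c'^2}\Big(La+\frac{4\kappa_f(r-1)D(a)}{1-c}\Big). \tag{6}$$
Let $q$ be the maximum of the right side over $a\in[\mu,L]$. Taking $a=L$ shows $q\ge0$. Conditionally on $w_t$, (6) and Lemma 1 give, for $k\le K$,
$$\mathbb E\|w^i_{t,k}\|^2\le q^k\|w_t\|^2,\qquad \mathbb E\|w^i_{t,k}-w_t\|^2\le\frac{K^2\bar\eta^2L^2}{c'^2}\max\{1,q\}^K\|w_t\|^2. \tag{7}$$
By convexity, $\|w_{t+1}\|^2$ is at most the average over $i\in\mathcal S_t$ of
$$\|w_t-\eta_g\Delta_t^i\|^2=(1-\eta_g)\|w_t\|^2+\eta_g\|w^i_{t,K}\|^2+\eta_g(\eta_g-1)\|\Delta^i_t\|^2. \tag{8}$$
Since $q=1-2\gamma_*\bar\eta+O(\bar\eta^2)$, part (a) follows from (7) and (8).

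If $\Theta<1$, then (2) gives $(r-1)D(a)\le(r+1)a$ and $\gamma(a)\ge(1-\Theta)a/(r+1)$. Under (3), the last term of (6) is therefore at most $\bar\eta\gamma(a)$, so $q\le1-\gamma_*\bar\eta$. For $\eta_g\le1$, the last term of (8) is nonpositive. This proves (b). ∎

## B The Hard Instance

Identify $\mathbb R^2$ with $\mathbb C$ and write $w=x+\mathrm iy$. Constants in $O(\cdot)$ depend on the fixed parameters, but not on $\bar\eta$, $w$, $\xi$ or the server steps. Throughout, $\bar\eta$ is sufficiently small.

We first describe an ideal law for the sampled gradient and its step. We then realize it, up to small errors, by actual losses and the actual line search.

### B.1 The Extremal Law

For fixed $b$, the expression $(r+1)a-(r-1)\sqrt{a^2+Pb^2}$ increases with $a$. Also, $(a-\mu)(L-a)$ is symmetric about $(\mu+L)/2$. Thus $\gamma$ attains its minimum in $[\mu,(\mu+L)/2]$. By continuity, we can fix $a\in(\mu,(\mu+L)/2]$ with
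$$\gamma_1:=\gamma(a)<\tilde\gamma .$$
Set $b=\sqrt{(a-\mu)(L-a)}>0$, $a'=\mu+L-a\ge a$, $D=D(a)>a$, and
$$A=\begin{pmatrix}a&b\\b&a'\end{pmatrix},\qquad f_+(w)=\tfrac12\langle w,Aw\rangle,\qquad f_-(w)=f_+(\bar w).$$
The eigenvalues of $A$ are $\mu$ and $L$. Half of the clients have objective $f_+$, and half have $f_-$.

We use two types, long ($\ell$) and short ($s$). Define
$$t_\ell=\frac{a+D}{b},\qquad t_s=\frac{a-D}{b},\qquad \pi_\ell=\frac{D-a}{2D},\qquad \pi_s=\frac{D+a}{2D}.$$
Then $\sum_j\pi_j=1$, $\sum_j\pi_jt_j=0$, and $\sum_j\pi_jt_j^2=-t_\ell t_s=P$. For $j\in\{\ell,s\}$, put
$$Z_j=\frac{1+\mathrm it_j}{c(1+t_j^2)},\qquad p_j=c\,\pi_j(1+t_j^2).$$
These satisfy
$$p_\ell+p_s=1,\qquad p_\ell Z_\ell+p_sZ_s=1,\qquad c|Z_j|^2=\operatorname{Re}Z_j. \tag{9}$$

In the ideal law, client $+$ sees the gradient $Z_jAw$ with probability $p_j$. It uses step $\bar\eta$ for the long type and $\bar\eta/r$ for the short type. Thus $\eta g=\bar\eta\,WAw$, where $W$ equals $Z_\ell$ or $Z_s/r$ with probabilities $p_\ell$ and $p_s$. For client $-$, the corresponding vector is $\bar\eta\,\overline{WA\bar w}$.

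**Lemma 3.** There are $\gamma_2>\gamma_1$ and $v_0>0$ such that, with $\Lambda=\operatorname{diag}(\gamma_1,\gamma_2)$, every $w$ satisfies
$$\tfrac12\,\mathbb E\big[WAw+\overline{WA\bar w}\big]=\Lambda w,\qquad \tfrac12\big[\operatorname{Var}\operatorname{Re}(WAw)+\operatorname{Var}\operatorname{Re}(WA\bar w)\big]\ge v_0\|w\|^2.$$

*Proof.* We have $Aw=x(a+\mathrm ib)+y(b+\mathrm ia')$. Let
$$\zeta=\mathbb EW=\pi_\ell(1+\mathrm it_\ell)+\pi_s(1+\mathrm it_s)/r .$$
Then $\operatorname{Re}\zeta>0$ and $\operatorname{Im}\zeta=\pi_\ell t_\ell(1-1/r)>0$. The mean in the statement equals
$$x\operatorname{Re}\big(\zeta(a+\mathrm ib)\big)+\mathrm iy\operatorname{Im}\big(\zeta(b+\mathrm ia')\big).$$
Since $a-t_\ell b=-D$ and $a-t_sb=D$, the first coefficient is $-\pi_\ell D+\pi_sD/r=\gamma(a)$. Call the second $\gamma_2$. Then
$$\gamma_2-\gamma_1=(a'-a)\operatorname{Re}\zeta+2b\operatorname{Im}\zeta>0 .$$

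Next,
$$\operatorname{Re}(Z_jAw)=\operatorname{Re}Z_j\,\big[(a-t_jb)x+(b-t_ja')y\big].$$
Both coefficients in the bracket are positive for $j=s$, because $t_s<0$. Both are negative for $j=\ell$, because $t_\ell>a/b$ and $aa'>b^2$. Hence the two variances equal $p_\ell p_s(k_1x\pm k_2y)^2$ for some $k_1,k_2\ne0$. Their average is $p_\ell p_s(k_1^2x^2+k_2^2y^2)$. ∎

### B.2 Small Functions with Prescribed Gradients

**Lemma 4.** Let $U:\mathbb C\setminus\{0\}\to\mathbb C$ be continuous and positively homogeneous of degree one, and let $\rho,\delta>0$. There is a finite family of functions $h(\cdot,\xi):\mathbb R^2\to\mathbb R$ with Lipschitz gradients and sum zero, such that for every $w\neq0$ and every $\xi$,
$$|h(w,\xi)|\le\delta\|w\|^2,\qquad \|\nabla h(w,\xi)-\tau U(w)\|\le\delta\|w\|$$
for some $\tau=\tau(w,\xi)\in[-1,\rho]$. Moreover, for every $w\ne0$ and uniform $\xi$,
$$\mathbb P(|\tau-\rho|\le\delta)\ge\frac1{1+\rho}-\delta,\qquad \mathbb P(|\tau+1|\le\delta)\ge\frac\rho{1+\rho}-\delta .$$

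*Proof.* **Reduction to a torus.** Let $\theta(w)=(\log|w|,\arg w)\in\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$. The complex quotient $U(w)/w$ defines a continuous function $\hat U$ on $\mathbb T$. For smooth $H:\mathbb T\to\mathbb R$, the function $h(w)=|w|^2H(\theta(w))$, with $h(0)=0$, has gradient
$$\nabla h(w)=w\,(2H+\nabla H),\qquad \nabla H:=\partial_1H+\mathrm i\,\partial_2H .$$
This gradient is continuous and has bounded derivative off the origin, so it is Lipschitz. It suffices to construct a family of functions $H$ with sum zero, $|H|\le\delta$, and $|2H+\nabla H-\tau\hat U|\le\delta$, where $\tau$ has the stated distribution.

**The profile.** Consider the 1-periodic function equal to $\rho$ on $[0,\frac1{1+\rho})$ and to $-1$ on the rest of the period. It has mean zero. Let $\varphi'$ be a Fejér mean of it, and let $\varphi$ be the mean-zero antiderivative. Then $\varphi$ is a trigonometric polynomial and $-1\le\varphi'\le\rho$.

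If the order is high enough, $\varphi'$ is within $\delta$ of $\rho$ on an interval of length at least $\frac1{1+\rho}-\frac\delta3$. It is also within $\delta$ of $-1$ on an interval of length at least $\frac\rho{1+\rho}-\frac\delta3$. Choose an integer $m>\max\{\deg\varphi,3/\delta\}$. Then $\sum_{l=0}^{m-1}\varphi(\cdot+l/m)=0$.

**The grids.** Choose an integer $n\ge\max\{3,6/\delta\}$ so large that $\hat U$ varies by at most $\delta/(2\max\{1,\rho\})$ on every square of side $2\pi/n$. For $j=0,\dots,n-1$, let $\mathcal G_j$ be the grid of such squares shifted by $(2\pi j/n^2)(1,1)$.

For a square $I$ with center $\theta_I$, take a smooth cutoff $\chi_I$ with values in $[0,1]$ and compact support in the interior of $I$. Let it equal $1$ at points of $I$ whose distance from $\partial I$ is at least $\pi/n^2$. Any given point is closer than $\pi/n^2$ to a grid line for at most two values of $j$, one for each coordinate.

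**The functions.** For $\xi=(j,l)$ and a large frequency $F$, set
$$H_\xi(\theta)=\frac1F\sum_{I\in\mathcal G_j}\chi_I(\theta)\,\varphi\Big(F\langle\hat U(\theta_I),\theta-\theta_I\rangle+\frac lm\Big).$$
These functions sum to zero. For $\theta\in I$, let $\tau$ be $\chi_I(\theta)$ times $\varphi'$ evaluated at the displayed phase. Then $\tau\in[-1,\rho]$. As $F\to\infty$, both $H_\xi$ and $\nabla H_\xi-\tau\hat U(\theta_I)$ tend to zero uniformly. This gives the two norm bounds.

Finally, the cutoff equals $1$ with probability at least $1-\delta/3$ over $j$. Given $j$, the phase modulo one falls in any interval with probability at least its length minus $1/m$. This gives the probability bounds. ∎

### B.3 The Sampled Losses and Their Line Search

Consider client $+$ at $w\ne0$, and let $G=Aw$. For any $g\ne0$,
$$f_+(w)-f_+(w-\eta g)-c\eta\|g\|^2=\tfrac12\langle g,Ag\rangle\,\eta\,\big(\eta^\circ(g)-\eta\big), \tag{10}$$
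where
$$\eta^\circ(g)=\frac{2(\langle g,G\rangle-c\|g\|^2)}{\langle g,Ag\rangle}.$$
By (9), the ideal gradients have $\eta^\circ=0$. We move them slightly toward each other.

Let $u=Z_\ell-Z_s$, and let $g_\sigma=(1+\sigma u)G$ for $\sigma\in[-p_\ell,p_s]$. The endpoints of this segment are $Z_sG$ and $Z_\ell G$. By (9),
$$\langle g_\sigma,G\rangle-c\|g_\sigma\|^2=c|u|^2(p_s-\sigma)(\sigma+p_\ell)\|G\|^2. \tag{11}$$
Taking $\sigma=0$ gives $c|u|^2p_sp_\ell=1-c$. Nonnegativity of (11) gives $\|g_\sigma\|\le\|G\|/c$. Since $\operatorname{Im}u>0$, the ratio $\|g_\sigma\|/\|w\|$ is also bounded away from zero.

**The short gradient.** Set $\eta'=(1+L\bar\eta)\bar\eta/r$. The function
$$\Psi(\sigma)=\langle g_\sigma,G\rangle-c\|g_\sigma\|^2-\tfrac{\eta'}2\langle g_\sigma,Ag_\sigma\rangle$$
is a strictly concave quadratic with $\Psi(-p_\ell)<0<\Psi(0)$. Let $\sigma_s(w)$ be its unique root in $(-p_\ell,0)$. This root is continuous in $w$ and depends only on its direction. We have $\eta^\circ(g_{\sigma_s})=\eta'$ and, by (11), $\sigma_s=-p_\ell+O(\bar\eta)$.

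**The long gradient.** Set
$$\rho=\frac{p_s}{p_\ell}\Big(1-\frac{L\bar\eta}{c^2(1-c)}\Big),\qquad \sigma_\ell(w)=\rho\,|\sigma_s(w)| .$$
Then $\sigma_\ell=p_s+O(\bar\eta)$ and $p_s-\sigma_\ell\ge p_sL\bar\eta/(c^2(1-c))$. By (11) and $\langle g_\sigma,Ag_\sigma\rangle\le L\|G\|^2/c^2$, we get $\eta^\circ(g_{\sigma_\ell})\ge2\bar\eta$. Concavity of $\Psi$ then gives $\eta^\circ(g_\sigma)\ge\eta'$ on all of $[\sigma_s,\sigma_\ell]$.

**The losses.** Apply Lemma 4 with this $\rho$, with $U(w)=|\sigma_s(w)|\,uAw$, and with $\delta=\bar\eta^4$. Define
$$f_+(w,\xi)=f_+(w)+h(w,\xi),\qquad f_-(w,\xi)=f_+(\bar w,\xi).$$
Their averages are $f_+$ and $f_-$, so Assumption 1 holds.

Every sampled gradient $g$ of client $+$ is within $\delta\|w\|$ of $g_\sigma$, where $\sigma=\tau|\sigma_s|\in[\sigma_s,\sigma_\ell]$. Hence $\|g\|$ is comparable to $\|w\|$, and $\eta^\circ(g)=\eta^\circ(g_\sigma)+O(\delta)$. Call the sample *long* at $w$ if $|\tau-\rho|\le\delta$, and *short* if $|\tau+1|\le\delta$. These events have probabilities $p_\ell+O(\bar\eta)$ and $p_s+O(\bar\eta)$.

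**The accepted steps.** Replacing $f_+$ by $f_+(\cdot,\xi)$ changes the left side of (10) by $O(\bar\eta^4\|w\|^2)$. So there is a constant $C_1$ such that a trial step $\eta\in[\bar\eta/r,\bar\eta]$ passes (1) if $\eta\le\eta^\circ(g)-C_1\bar\eta^3$, and fails if $\eta\ge\eta^\circ(g)+C_1\bar\eta^3$. Since $\eta'-\bar\eta/r=L\bar\eta^2/r$, both searches behave as follows.

- The step $\bar\eta/r$ always passes. Hence Assumption 3 holds.
- A long sample returns $\eta=\bar\eta$.
- A short sample returns $\eta=\bar\eta/r+O(\bar\eta^2)$.

Therefore
$$\frac{\eta g}{\bar\eta}=\begin{cases}Z_\ell Aw+O(\bar\eta\|w\|)&\text{for a long sample},\\[2pt] (Z_s/r)Aw+O(\bar\eta\|w\|)&\text{for a short sample}.\end{cases} \tag{12}$$

The errors in the sampled values at $w$ and $w^+$ are $O(\bar\eta^4\|w\|^2)$. In contrast, $\eta^2\|g\|^2$ is at least a positive constant times $\bar\eta^2\|w\|^2$. Hence Assumption 2 holds, even without expectations. At $w=0$ all values and gradients vanish. Client $-$ is the mirror image of client $+$.

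These estimates also prove Remark 1. Both $f_\pm(w,\xi)$ and $\|\nabla f_\pm(w,\xi)\|^2$ are comparable to $\|w\|^2$, which gives the minimizer and the Polyak–Łojasiewicz inequality. The Armijo decrease exceeds the errors in the sampled values, which gives true descent. Finally, a constant step satisfies $\mathbb E\|w-\bar\eta g\|^2\le(1-2\mu\bar\eta+O(\bar\eta^2))\|w\|^2$, so FedAvg converges by (8).

### B.4 One Communication Round

**Lemma 5.** Condition on the history before round $t$, and write $w=w_t$ and $X=\Delta_t/(K\bar\eta)$. There are constants $v_1>0$ and $C_0$, with $C_0$ independent of $K,N,S$, such that
$$\|X\|=O(\|w\|),\qquad \mathbb EX=\Lambda w+O(\bar\eta\|w\|),$$
$$\mathbb E(\operatorname{Re}X)^2\ge v_1\|w\|^2,\qquad \mathbb E\|X-\Lambda w\|^2\le\Big(\frac{C_0}S+O(\bar\eta)\Big)\|w\|^2.$$

*Proof.* The case $w=0$ is trivial. Otherwise, every local iterate is $w+O(\bar\eta\|w\|)$, and $X$ is the average of the $SK$ vectors $\eta g/\bar\eta$. This gives the first bound.

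Let $X^\circ$ be the average of $SK$ ideal vectors $WAw$ or $\overline{WA\bar w}$, according to the client, with independent copies of $W$. Given $\mathcal S_t$, reveal the actual samples one at a time. Each is conditionally long or short with probability $p_\ell+O(\bar\eta)$ or $p_s+O(\bar\eta)$. We can thus couple the two processes so that all types agree with probability $1-O(\bar\eta)$. By (12), $\mathbb E\|X-X^\circ\|=O(\bar\eta\|w\|)$. Both vectors are $O(\|w\|)$, so their second moments differ by $O(\bar\eta\|w\|^2)$.

By Lemma 3, $\mathbb EX^\circ=\Lambda w$, and
$$\mathbb E(\operatorname{Re}X^\circ)^2\ge\mathbb E\operatorname{Var}(\operatorname{Re}X^\circ\mid\mathcal S_t)\ge\frac{v_0}{SK}\|w\|^2.$$
Each ideal vector has norm at most $L\|w\|/c$. The conditional variance of $X^\circ$ given $\mathcal S_t$ is therefore at most $L^2\|w\|^2/(c^2S)$. The variance of its conditional mean obeys the same bound, by the variance formula for sampling without replacement. Take $v_1=v_0/(2SK)$ and $C_0=2L^2/c^2$. ∎

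## C Proofs of the Lower Bounds

Write $\alpha_t=\eta_{g,t}K\bar\eta$, so that $w_{t+1}=w_t-\alpha_tX$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Fix $\hat\gamma$ with $\gamma_1<\hat\gamma<\min\{\gamma_2,\tilde\gamma\}$, and set $m_0=\min\{\hat\gamma-\gamma_1,\gamma_2-\hat\gamma\}>0$.

For $\nu\in(0,1]$, define $V_\nu(w)=x^2-\nu y^2$. Then
$$\gamma_1x^2-\nu\gamma_2y^2\le\hat\gamma V_\nu(w)-\nu m_0\|w\|^2. \tag{13}$$

### C.1 Proof of Theorem 2

Take $w_0=(1,0)$. By Lemma 5, we can choose $\nu$, independently of $\bar\eta$, so that $\mathbb E_tV_\nu(X)\ge0$ at every point. Expand the quadratic form and use (13):
$$\begin{aligned}
\mathbb E_tV_\nu(w_{t+1})&\ge V_\nu(w_t)-2\alpha_t\big(\gamma_1x_t^2-\nu\gamma_2y_t^2+O(\bar\eta)\|w_t\|^2\big)\\
&\ge(1-2\hat\gamma\alpha_t)V_\nu(w_t).
\end{aligned}$$
The required smallness of $\bar\eta$ does not depend on $\alpha_t$.

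We have $1-2\hat\gamma\alpha_t\ge1-2\tilde\gamma\alpha_t>0$. Thus $V_\nu(w_T)/\prod_{t<T}(1-2\hat\gamma\alpha_t)$ is a submartingale starting at $1$. It is integrable because only finitely many histories are possible up to each time. The theorem follows from $V_\nu(w)\le\|w\|^2$. ∎

### C.2 Proof of Theorem 3

Here $\alpha=\eta_gK\bar\eta$ is constant, and constants may depend on $\eta_g$. In particular $O(\bar\eta)=O(\alpha)$. For small $\alpha$ the iterates never reach $0$.

The radius has its least favorable drift near the $y$-axis. We add an angular correction to the log-radius to account for the escape from that axis.

Let $z_t=x_t/\|w_t\|$ and $\Gamma=\gamma_2-\gamma_1>0$. Abbreviate $z=z_t$ and $w=w_t$. Taylor expansion gives
$$\log\frac{\|w_{t+1}\|}{\|w\|}=-\alpha\frac{\langle X,w\rangle}{\|w\|^2}+O(\alpha^2),\qquad z_{t+1}-z=-\alpha\Big(\frac{\operatorname{Re}X}{\|w\|}-z\frac{\langle X,w\rangle}{\|w\|^2}\Big)+O(\alpha^2).$$
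By Lemma 5,
$$\mathbb E_t\log\frac{\|w_{t+1}\|}{\|w\|}=-\alpha\big(\gamma_1+\Gamma(1-z^2)\big)+O(\alpha^2),$$
$$\mathbb E_t[z_{t+1}-z]=\alpha\Gamma z(1-z^2)+O(\alpha^2).$$
Also $|z_{t+1}-z|\le C_2\alpha$ for a constant $C_2$. Put $\omega=\mathbb E_t(z_{t+1}-z)^2/\alpha^2\le C_2^2$. Lemma 5 gives $\omega\ge v_1-O(|z|+\alpha)$.

Define
$$\lambda=\frac{C_2^2}{\Gamma},\qquad M=\max\Big\{8,\frac{32\lambda\Gamma}{3v_1}\Big\},\qquad J(z)=\tfrac12\log(z^2+\lambda\alpha),$$
and let $\Phi_t=\log\|w_t\|+MJ(z_t)$. With $p=z^2/(z^2+\lambda\alpha)$,
$$zJ'(z)=p,\qquad J''(z)=\frac{(1-p)(1-2p)}{\lambda\alpha}.$$
Uniformly in $z$, we have $J'=O(\alpha^{-1/2})$ and $J'''=O(\alpha^{-3/2})$. A second-order expansion of $J$ therefore yields
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]=\alpha\big(-\gamma_1+R+O(\sqrt\alpha)\big),$$
where
$$R=\Gamma(1-z^2)(Mp-1)+\frac{M\omega}{2\lambda}(1-p)(1-2p).$$

We bound $R$ in three cases.

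- If $p\le\frac14$, then $z^2\le\lambda\alpha/3$, so $\omega\ge v_1/2$. Hence $R\ge-\Gamma+3Mv_1/(32\lambda)\ge0$.
- If $p>\frac14$ and $z^2\le\frac12$, use $(1-p)(1-2p)\ge-\frac18$. This gives $R\ge\frac\Gamma2(\frac M4-1)-\frac{M\Gamma}{16}\ge0$.
- If $p>\frac14$ and $z^2>\frac12$, the first term of $R$ is nonnegative and $1-p\le2\lambda\alpha$. Hence $R\ge-O(\alpha)$.

Since $\gamma_1<\tilde\gamma$, we get $\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge-\tilde\gamma\alpha$ for small $\alpha$. For fixed $\alpha$, the function $J$ is bounded on $[-1,1]$ and $\Phi_t$ has bounded increments. The strong law for bounded martingale differences now gives $\liminf_T\Phi_T/T\ge-\tilde\gamma\alpha$ almost surely. The same bound holds for $\log\|w_T\|$ in place of $\Phi_T$. ∎

### C.3 Proof of Theorem 4

If $S=1$, the fraction in the extrapolation rule is below $\frac12$. Hence $\eta_{g,t}=1$, and Theorem 2 applies.

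Otherwise $\alpha_t\in[K\bar\eta,\eta_{g,\max}K\bar\eta]$ may depend on $X$. By (13) with $\nu=1$,
$$V_1(w_{t+1})\ge(1-2\hat\gamma\alpha_t)V_1(w_t)+2\alpha_tm_0\|w_t\|^2-2\alpha_t\|w_t\|\|X-\Lambda w_t\|-\alpha_t^2\|X\|^2.$$
By Lemma 5, the conditional expectation of the last three terms is at least
$$2K\bar\eta\,\|w_t\|^2\Big(m_0-\eta_{g,\max}\sqrt{C_0/S}-O(\sqrt{\bar\eta})\Big).$$
This is nonnegative for $S\ge S_0:=4C_0\eta_{g,\max}^2/m_0^2$ and small $\bar\eta$.

Hence $V_1(w_T)/\prod_{t<T}(1-2\hat\gamma\,\mathbb E_t\alpha_t)$ is a submartingale starting at $1$. Each factor in the product is at least $1+2|\tilde\gamma|K\bar\eta$, and $V_1(w)\le\|w\|^2$. The claim follows. ∎

### C.4 Proof of Corollary 2

Take $N=2$ and $S=1$. Choose $r$ so large that $\Theta>1$, and choose $\tilde\gamma\in(\gamma_*,0)$. By our Theorems 2 and 4, $\mathbb E\|w_T\|^2$ is always at least $1$ and grows exponentially. In the rest of this proof, theorem numbers refer to Geetika et al.

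In the stated parameter ranges, the step restrictions of their Theorems 2, 3, 5 and 6 hold for all small $\bar\eta$. Exponential growth contradicts Theorems 3 and 6 directly.

Theorems 2 and 5 would bound the second moment of the averaged iterate, by strong convexity. Each iterate is a difference of consecutive partial sums, so this would give $\mathbb E\|w_T\|^2=O(T^2)$, a contradiction.

The step restriction of Theorem 4 holds for all large $T$. Since $f(w_0)\le L/2$, that theorem would give
$$\mu^2\le\min_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac{L^2(\bar\eta LK+\eta_g)}{c'}.$$
This is false for small $\eta_g$ and $\bar\eta$. ∎

## D Proof of Theorem 5

**(a)** Condition on the history before round $t$, and let $w=w_t\ne0$ and $v=\nabla f(w)/\|\nabla f(w)\|$. Define a Euclidean norm and a Lipschitz function by
$$\|G\|_v^2=\langle G,v\rangle^2+P\|G-\langle G,v\rangle v\|^2,\qquad \mathcal F(G)=\frac{(r+1)\langle G,v\rangle-(r-1)\|G\|_v}{2r}.$$
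By Lemmas 1 and 2, a local step with true gradient $G$ satisfies
$$\mathbb E[\eta\langle g,v\rangle]\ge\bar\eta\,\mathcal F(G)-O(\bar\eta^2)\|G\|.$$
By (7) and smoothness, $\mathbb E\|G-\nabla f_i(w)\|=O(\bar\eta\|w\|)$ throughout the round. Summing over local steps and averaging over clients gives
$$\mathbb E_t\langle\Delta_t,v\rangle\ge\frac{K\bar\eta}N\sum_i\mathcal F(\nabla f_i(w))-O(\bar\eta^2)\|w\|.$$

By (4), with all gradients evaluated at $w$,
$$\frac1N\sum_i\|\nabla f_i\|_v^2=\|\nabla f\|^2+\frac1N\sum_i\|\nabla f_i-\nabla f\|_v^2\le\big(1+\max\{1,P\}(B^2-1)\big)\|\nabla f\|^2.$$
By Cauchy–Schwarz, $\frac1N\sum_i\mathcal F(\nabla f_i)\ge m_1\|\nabla f\|$, where
$$m_1=\frac{(r+1)-(r-1)\sqrt{1+\max\{1,P\}(B^2-1)}}{2r}.$$
The hypothesis of (a) says exactly that $m_1>0$.

Now use smoothness of $f$, the bound $\mathbb E_t\|\Delta_t\|^2=O(\bar\eta^2\|w\|^2)$ from (7), and $\|w\|\le\|\nabla f(w)\|/\mu$. For small $\bar\eta$,
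$$\mathbb E_tf(w_{t+1})\le f(w)-\tfrac12m_1\eta_gK\bar\eta\,\|\nabla f(w)\|^2.$$
Since $\|\nabla f(w)\|^2\ge2\mu(f(w)-f(0))$, the expected optimality gap contracts by the factor $1-\mu m_1\eta_gK\bar\eta$.

**(b)** Choose $Q>1$ with $\psi(Q)=B^2-1$, so that $\Theta>1$. In the instance of Appendix B, $\nabla f(w)=(ax,a'y)$ with $a'\ge a$. Hence
$$\frac1N\sum_i\|\nabla f_i(w)\|^2=\|\nabla f(w)\|^2+b^2\|w\|^2\le\Big(1+\frac{b^2}{a^2}\Big)\|\nabla f(w)\|^2\le B^2\|\nabla f(w)\|^2,$$
because $b^2/a^2\le\psi(Q)$. Thus (4) holds, and Theorem 3 with $\tilde\gamma<0$ gives almost sure divergence. ∎
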